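# The Critical Dimension for Degenerate Variational Problems with Linear Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study scalar variational integrals $\int F(|\nabla u|)\,dx$ with linear growth in $n$ variables. The densities are smooth, strictly convex and subject to one condition on $t^3F''(t)$, which holds for $(1+t^k)^{1/k}$ with any $k\ge2$. For $k>2$ minimizers are known to have interior singularities. We prove that the dual solution is nevertheless continuous outside a relatively closed set of dimension at most $n-8$. If $n\le7$, it is continuous everywhere, with an interior modulus independent of the boundary data. For $k>2$ the bound $n-8$ is attained. As an application we solve Bernstein's problem for this class of densities: all entire local minimizers in $BV_{loc}(\mathbb R^n)$ are affine if and only if $n\le7$.

AMS Subject Classification: 49N15, 49N60, 49Q05, 35B08

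Key words: degenerate problems, linear growth, duality, regularity, Bernstein's theorem

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain and let $u_0\in W^1_1(\Omega)$. For a smooth, strictly convex integrand $f$ with linear growth, the infimum in the scalar problem

$$(\mathcal P)\qquad J(u)=\int_\Omega f(\nabla u)\,dx\to\min\quad\text{in }u_0+\overset{\circ}{W}{}^1_1(\Omega)$$

need not be attained. There are two substitutes for a solution. One is the set $\mathcal M\subset BV(\Omega)$ of generalized minimizers, i.e. of $L^1$-limits of minimizing sequences. The other is the unique solution $\sigma$ of the dual problem

$$(\mathcal P^*)\qquad \int_\Omega\big(\zeta\cdot\nabla u_0-f^*(\zeta)\big)dx\to\max\quad\text{in }\{\zeta\in L^\infty(\Omega;\mathbb R^n):\operatorname{div}\zeta=0\},$$

where $f^*$ is the conjugate function. Bildhauer [Bi1] allowed $D^2f(0)=0$ and proved

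$$\sigma=\nabla f(\nabla^a u)\quad\text{almost everywhere}\tag{1.1}$$

for one particular $u\in\mathcal M$. He deduced that $\sigma$ is Hölder continuous on an open set which covers almost all of $[\sigma\ne0]$. Beck and Schmidt [BS] extended (1.1) to every $u\in\mathcal M$. The model integrand in [Bi1] is, up to a constant,

$$f(P)=(1+|P|^k)^{1/k}-1,\qquad k>2.\tag{1.2}$$

This integrand degenerates at the origin and at infinity. The origin was treated by Schmidt [Sc], who completed the partial regularity theory of [AG] for this example. The degeneracy at infinity is more serious. For $k=2$ minimizers are smooth ([BDM], [LU]). For every $k>2$ and $n\ge2$, however, De Filippis [DF] has found a minimizer whose singular set has positive $\mathcal H^{n-1}$-measure (see also [Gm]). The dimension bounds of [FGN] do not cover $k>2$.

Continuity of $\sigma$ obtained through (1.1) stops at the singular set of $u$. It is known that $\sigma\in W^1_{2,loc}$ (see [Bi1]). In the plane, $(\mathcal P^*)$ is a problem with a gradient constraint, a setting studied in [DS]. We ask whether $\sigma$ remains continuous where $u$ is singular. For radial integrands satisfying Assumption 2.1, which include (1.2) and the area integrand, we prove the following.

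- The dual solution is continuous if $n\le7$. In general it is continuous outside a relatively closed set of dimension at most $n-8$ (Theorem 3.1).
- All entire local minimizers of class $BV_{loc}$ are affine if and only if $n\le7$ (Theorem 4.1).
- For (1.2) and $n\ge8$, the dual solution can be discontinuous on an $(n-8)$-dimensional set (Theorem 4.2).

For the area integrand, the second statement is the classical solution of Bernstein's problem, completed in [Sim] and [BDG]. Simon [Si1] extended its positive part to elliptic parametric integrands close to the area. For general elliptic parametric integrands it fails if $n\ge4$ [MY]. Planar Bernstein theorems for integrands with linear growth are given in [BF] and [X]. The parametric integrand associated with (1.2) is not elliptic, and we have no monotonicity formula for the graph.

We therefore work with level sets. The part of a level set on which the gradient is very large loses its boundary in the limit and becomes area-minimizing in $\mathbb R^n$. This controls the direction of large gradients in measure. A maximum principle, applied at the smallest scale on which the direction varies, makes the control pointwise. A last blow-up handles bounded gradients, including the degenerate value $0$.

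Several tools are borrowed. Sobolev inequalities on graphs go back to [BDM] and [LU], and our maximum principle argument is in the spirit of [Ko]. Cutting the gradient image with half-spaces is taken from [DS], [CF] and [Mo]. The barriers in Section 4 are modelled on [BDG] and [DP].

## 2 Preliminaries

The following hypothesis is in force throughout.

**ASSUMPTION 2.1** *We have $f(P)=F(|P|)$ for $P\in\mathbb R^n$, where:*

*i) $f\in C^2(\mathbb R^n)$, $F\in C^\infty(0,\infty)$ and $F(0)=0$.*

*ii) $F''>0$ on $(0,\infty)$, and $F'(t)\to1$ as $t\to\infty$.*

*iii) There are $c_0>0$ and $\gamma\in(0,1/2]$ such that $a(t):=t^3F''(t)$ satisfies*
$$t\,|a'(t)|\le c_0\,(s/t)^\gamma a(s)\quad\text{for all }1\le s\le t.$$

**REMARK 2.2** Condition iii) holds for the area integrand. It also holds if, for some $\mu>3$ and all $t\ge1$, $F''$ is comparable to $t^{-\mu}$ and $|F'''|\le ct^{-\mu-1}$. This covers (1.2), with $\mu=k+1$. The rate of degeneracy at the origin is not restricted.

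Unless stated otherwise, positive constants $c$ depend only on $n$ and $F$. Integrating iii) gives

$$a(t)\le c\,a(s),\qquad a(s)\le(t/s)^{c_0}a(t)\qquad(1\le s\le t).\tag{2.1}$$

In particular $a$ and $D^2f$ are bounded.

A *regular solution* is a weak solution of $\operatorname{div}\nabla f(\nabla u)=0$ of class $C^1$. This class is invariant under the rescaling $u\mapsto u(x_0+r\,\cdot)/r$. We write

$$w=|\nabla u|,\qquad\nu=\nabla u/w,\qquad A=D^2f(\nabla u),\qquad \xi^T=\xi-(\xi\cdot\nu)\nu,$$

$$|\xi|_A^2=A\xi\cdot\xi=\frac{F'(w)}{w}|\xi^T|^2+F''(w)(\xi\cdot\nu)^2 .$$

On $[w>0]$ the function $u$ is smooth and $\operatorname{div}(A\nabla\partial_iu)=0$. Hence $\operatorname{div}(A\nabla w)\ge0$ there. For a sequence $u_j$ we write $w_j$, $\nu_j$ and $\sigma_j=\nabla f(\nabla u_j)$.

On a ball, $C^2$ boundary data satisfy the bounded slope condition and so admit a unique Lipschitz minimizer ([Gi2], Chapter 1). Lipschitz minimizers are of class $C^1$ if a convex integrand is smooth and non-degenerate outside one point ([CF], [Mo]). Thus they are regular solutions.

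**LEMMA 2.3** *On every ball $B\Subset\Omega$ there are regular solutions $u_j$ with $\sigma_j\to\sigma$ in $L^2(B)$.*

**Proof.** Put $\Delta(P,Q)=f(P)+f^*(Q)-P\cdot Q$. Since $D^2f$ is bounded, $\Delta(P,Q)\ge c|\nabla f(P)-Q|^2$. The values of $(\mathcal P)$ and $(\mathcal P^*)$ agree (see [Bi1]), so every admissible $v$ satisfies

$$J(v)-\inf J=\int_\Omega\Delta(\nabla v,\sigma)\,dx\ge c\int_\Omega|\nabla f(\nabla v)-\sigma|^2dx.\tag{2.2}$$

Mollifying a minimizing sequence gives $g_j\in C^\infty(\overline B)$ with $\int_B\Delta(\nabla g_j,\sigma)\,dx\to0$. Let $u_j$ be the minimizer in $B$ with boundary values $g_j$. Since $\operatorname{div}\sigma=0$, replacing $g_j$ by $u_j$ does not increase this integral. ■

Next let $U$ be a ball or $\mathbb R^n$, and let $\sigma$ be any divergence-free field on $U$ with $|\sigma|\le1$. For $\theta\in BV_{loc}(U)$ and $0\le\eta\in C_c^\infty(U)$, mollification of $\theta$ gives

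$$-\int\theta\,\sigma\cdot\nabla\eta\,dx\le\|\sigma\|_{L^\infty(\operatorname{spt}\eta)}\int\eta\,d|\nabla\theta|.\tag{2.3}$$

**DEFINITION 2.4** *The function $\theta$ is calibrated by $\sigma$ if $-\int\theta\,\sigma\cdot\nabla\eta\,dx=\int\eta\,d|\nabla\theta|$ for all such $\eta$. A set $E$ is calibrated if $\mathbf 1_E$ is. We write $\partial E=\operatorname{spt}|\nabla\mathbf 1_E|\subset U$.*

**LEMMA 2.5**

*i) Sums of calibrated functions are calibrated, and their variation measures add. Almost all superlevel sets of a calibrated function are calibrated. Calibrated sets minimize perimeter.*

*ii) Let $\sigma_j$ calibrate $E_j$, let $\sigma_j\overset{*}{\rightharpoonup}\sigma$ and let $\partial E_j\ni x_j\to x\in U$. Then a subsequence of $E_j$ converges to a set $E$ calibrated by $\sigma$, and $x\in\partial E$. If the $x_j$ are singular points, so is $x$.*

*iii) If $U=\mathbb R^n$ and $\sigma$ calibrates a half-space with inner normal $e$, then $\nabla\theta=e|\nabla\theta|$ for every calibrated $\theta$.*

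*iv) Two calibrated boundaries with a common point coincide near that point.*

*v) The singular points of all calibrated boundaries form a relatively closed subset of $U$. It is empty if $n\le7$ and has dimension at most $n-8$ otherwise.*

**Proof.** Part i) follows from (2.3) and the coarea formula. In particular, unions and intersections of two calibrated sets are calibrated. Part ii) follows from the compactness, density and $\varepsilon$-regularity theorems for perimeter minimizers [Gi1].

For iii), let $H$ be the half-space and let $E$ be calibrated. An entire minimizer contained in a half-space is empty or a half-space ([Gi1], Chapter 17). Thus each of $E\cap H$ and $E\cup H$ is trivial or a translate of $H$. The identity $\mathbf 1_E+\mathbf 1_H=\mathbf 1_{E\cap H}+\mathbf 1_{E\cup H}$ and i) give $\nabla\mathbf 1_E=e|\nabla\mathbf 1_E|$. Now use the coarea formula.

By [Si2], boundaries of nested minimizers coincide near any common point. A point of $\partial E\cap\partial E'$ lies on $\partial(E\cap E')$ or on $\partial(E\cup E')$, which proves iv).

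The set in v) is closed by ii), and it is empty for $n\le7$ by [Sim]. By iv), the connected components of the calibrated boundaries form a family of pairwise disjoint area-minimizing boundaries. The union of the singular sets of such a family has dimension at most $n-8$ ([CMS], Theorem 1.5). ■

We turn to estimates for a regular solution $u$. Test the equation with $\eta\,\psi(u)$, where $\psi$ increases linearly from $0$ to $1$ on $[t,t+\varepsilon]$, and let $\varepsilon\to0$. For every $t$ and every compact set $K$ this gives

$$\mathcal H^{n-1}\big(K\cap[u=t,\ w\ge1]\big)\le c\int|\nabla\eta|\,dx\qquad\text{if }\eta\ge\mathbf 1_K.\tag{2.4}$$

For a level $L\ge1$ put

$$\tau(L)=\sqrt{a(L)},\qquad dm_L=\frac{w\,dx}{\tau(L)},\qquad|\xi|_L^2=|\xi^T|^2+\frac{a(L)}{w^2}(\xi\cdot\nu)^2,\qquad z=1-\frac Lw .$$

By the coarea formula, $m_L$ is $\mathcal H^{n-1}$ on $[u=s\tau(L)]$, integrated with respect to $s$. By (2.1), we have $w|\xi|_A^2\le c|\xi|_L^2$ on $[w\ge L]$, and the two sides are comparable on $[L\le w\le8L]$.

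Moreover $\operatorname{div}(w^2A\nabla z)\ge0$. Testing with $(z-s)_+\eta^2$, $0\le s<1$, yields

$$\int_{[z>s,\ w<8L]}\eta^2|\nabla z|_L^2\,dm_L\le c\int_{[z>s]}|\nabla\eta|_L^2\,dm_L.\tag{2.5}$$

If $B$ is a ball in the domain of $u$ and $g$ is Lipschitz with compact support in $B\cap[w\ge1]$, then

$$\Big(\int|g|^{\frac n{n-1}}dm_L\Big)^{\frac{n-1}n}\le c\int|\nabla g|_L\,dm_L.\tag{2.6}$$

To see this, consider the graph of $u/\tau(L)$ over $B\cap[w>1/2]$. Its area measure is comparable to $m_L$, and the length of the tangential gradient of $g$ is comparable to $|\nabla g|_L$. The field $(\nabla f(\nabla u),0)$ is continuous and divergence-free in $B\times\mathbb R$. It has length at most $1$, and its normal component on this graph is at least $c$.

The area of a smooth compact piece $\Gamma$ of the graph is therefore at most a constant times the mass of any integral current in $B\times\mathbb R$ with boundary $\partial\Gamma$. The isoperimetric inequality of [FF], followed by projection onto the convex hull of $\partial\Gamma$, gives $\mathcal H^n(\Gamma)^{(n-1)/n}\le c\,\mathcal H^{n-1}(\partial\Gamma)$. The coarea formula now proves (2.6).

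**LEMMA 2.6** *There is $c_1=c_1(n,F)>0$ with the following properties.*

*i) Let $u$ be a regular solution near $\overline B_r(x_0)$ with $w(x_0)>2L$. Let $V$ be the component of $B_r(x_0)\cap[w>L,\ |u-u(x_0)|<r\tau(L)]$ containing $x_0$. Then $m_L(V)\ge c_1r^n$.*

*ii) Let $u_j,x_j,L_j,V_j$ be as in i), with $r$ fixed, $w_j(x_j)>4L_j$ and $L_j\to\infty$. Suppose that $\int_{V_j}|\nu_j-e|^2dm_{L_j}\to0$ for a unit vector $e$. Then for every $\delta>0$*
$$\liminf_{j\to\infty}m_{L_j}\big(V_j\cap[\,|(x-x_j)\cdot e|<\delta\,]\big)\ge c_1r^n.$$

**Proof.** Let $\varrho_0=\max\{|x-x_0|,\,|u-u(x_0)|/\tau(L)\}$, so that $|\nabla\varrho_0|_L\le c$ on $V$. For a Lipschitz function $\varrho\ge\varrho_0$ set

$$r_i=\tfrac r2(1+2^{-i}),\qquad s_i=\tfrac12(1-2^{-i}),\qquad V^i=V\cap[\varrho<r_i,\ z>s_i].$$

Let $\eta_i$ be the piecewise linear function of $\varrho$ which equals $1$ for $\varrho\le r_{i+1}$ and $0$ for $\varrho\ge r_i$. Since $\eta_i(z-s_i)_+$ vanishes on $\partial V$, (2.5) holds for $\eta_i$ and $s_i$ with both integrals restricted to $V$. Applying (2.6) to $\mathbf 1_V\eta_i\min\{(z-s_i)_+,2^{-i-2}\}$, we obtain

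$$m_L(V^{i+1})^{\frac{n-1}n}\le\frac{c\,4^i}{r}\,m_L(V^i)^{\frac12}\Big(\int_{V^i}|\nabla\varrho|_L^2\,dm_L\Big)^{\frac12}.$$

For $\varrho=\varrho_0$ the numbers $X_i=r^{-n}m_L(V^i)$ thus satisfy $X_{i+1}\le(c\,4^iX_i)^{n/(n-1)}$. If $X_0\le c_1$ with $c_1$ small, then $X_i\to0$. This is impossible, since all $V^i$ contain a fixed neighbourhood of $x_0$.

For ii) take $\varrho=\max\{\varrho_0,\,r|(x-x_j)\cdot e|/\delta\}$. Because $|e|_{L_j}^2\le|\nu_j-e|^2+cL_j^{-2}$, the integral above is at most $c\,m_{L_j}(V^i)+o(1)$, with $c$ independent of $\delta$. Along any subsequence, the upper limits of the $X_i$ therefore obey the same recursion.

These limits are bounded away from zero. Indeed, all $V^i$ contain the set given by i) for the level $2L_j$ and a small radius $c\min\{r,\delta\}$. The claim follows after decreasing $c_1$. ■

**LEMMA 2.7** *Let $u_j$ be regular solutions in $B_1$, let $\xi$ be a unit vector and put $v_j=\partial_\xi u_j$. Let $s<s'$ with $0\notin[s,s']$. Suppose that $v_j\le C$ in $B_1$, that $w_j\le C$ on $[s<v_j<s']$, and that $|[v_j>s]|\to0$. Then $v_j\le s'$ in $B_{1/2}$ for large $j$.*

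**Proof.** Difference quotients of $u_j$ solve linear equations with bounded, symmetric, nonnegative coefficient matrices. Their Caccioppoli inequalities and Fatou's lemma give

$$\int_{[v_j>t,\ w_j>0]}\eta^2|\nabla v_j|_A^2\,dx\le c\int(v_j-t)_+^2|\nabla\eta|^2dx.$$

The matrices $A$ are uniformly elliptic on $[s<v_j<s']$. Repeat the preceding iteration with Lebesgue measure, the usual Sobolev inequality, and levels increasing from $s$ to $s'$. ■

## 3 Main Theorem

Let $\sigma$ solve $(\mathcal P^*)$. Denote by $S_0$ the set of all $x\in\Omega$ which are singular boundary points of a set calibrated by $\sigma$ in some ball around $x$.

**THEOREM 3.1** *Let Assumption 2.1 hold. Then $S_0$ is relatively closed in $\Omega$. It is empty if $n\le7$ and has Hausdorff dimension at most $n-8$ otherwise. Moreover:*

*i) $\sigma$ is continuous in $\Omega-S_0$.*

*ii) If $n\le7$, there is a modulus of continuity $\omega$, depending only on $n$ and $F$, such that*
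$$|\sigma(x)-\sigma(y)|\le\omega\big(|x-y|/R\big)\quad\text{whenever }y\in B_R(x)\Subset\Omega.$$

*iii) On the open set $\{x\in\Omega-S_0:|\sigma(x)|<1\}$, every $u\in\mathcal M$ is of class $C^1$ and satisfies $\sigma=\nabla f(\nabla u)$. Every other point of $\Omega-S_0$ lies on a smooth piece of area-minimizing hypersurface with unit normal $\sigma$.*

**REMARK 3.2** By [DF], the second case in iii) occurs for (1.2) already when $n=2$. Thus ii) does not come from a gradient bound.

In the rest of this section we consider sequences of regular solutions. We write $\sigma_j\rightharpoonup\sigma$ *in* $U$ if each compact subset of $U$ lies in the domain of $u_j$ for large $j$, and $\sigma_j$ converges weakly-$*$ to $\sigma$ there. Until the proof of the theorem, $\sigma$ denotes any such limit. The theorem rests on

**PROPOSITION 3.3** *Let $\sigma_j\rightharpoonup\sigma$ in a ball $B$. Suppose that $x_0\in B$ is not a singular boundary point of any set calibrated by $\sigma$ in $B$. Then $\sigma_j(x_j)-\sigma_j(y_j)\to0$ whenever $x_j,y_j\to x_0$.*

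We prove it through a series of lemmas. The first concerns the steep part of a single level set.

**LEMMA 3.4** *Let $\sigma_j\rightharpoonup\sigma$ in $U$, let $M_j\to\infty$ and let $t_j\in\mathbb R$. There are a subsequence and a function $\theta$ calibrated by $\sigma$ such that, for all $0\le\eta\in C_c^\infty(U)$ and all vectors $e$ with $|e|\le1$,*

$$\limsup_{j\to\infty}\int_{[u_j=t_j,\ w_j\ge M_j]}\eta\,(1-\nu_j\cdot e)\,d\mathcal H^{n-1}\le\int\eta\,d|\nabla\theta|-\int\eta\,e\cdot d\nabla\theta.$$

**Proof.** We may take $t_j=0$, and we omit the index $j$ where possible. Choose smooth functions $\chi,\psi$ with values in $[0,1]$ such that $\chi=0$ on $(-\infty,2]$, $\chi=1$ on $[4,\infty)$, $\operatorname{spt}\psi\subset(1,8)$ and $\psi=1$ on $[2,4]$. Both are evaluated at $w/L$. Put

$$\Gamma_s=[u=s\tau(L)],\qquad\lambda_s=\chi\,\mathcal H^{n-1}|_{\Gamma_s},\qquad T_s=\nu\lambda_s.$$

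Fix a compact set $K\subset U$ and a cutoff $\eta_0\ge\mathbf 1_K$ with support $K'\subset U$. Constants may depend on these. By (2.4) and (2.5),

$$I(s):=\int_{K'\cap\Gamma_s\cap[L<w<8L]}|\nabla z|_L^2\,d\mathcal H^{n-1}\quad\text{satisfies}\quad\int_0^1I\,ds\le c.\tag{3.1}$$

*Step 1: dependence on $s$.* For smooth fields $\xi$ with compact support in $[w>0]$, the divergence theorem gives

$$\frac d{ds}\int_{\Gamma_s}\xi\cdot\nu\,d\mathcal H^{n-1}=\int_{\Gamma_s}\frac{\tau(L)}w\operatorname{div}\xi\,d\mathcal H^{n-1}.$$

Note that $\tau(L)w^{-1}(|\nabla\chi|+|\nabla\psi|)\le c|\nabla z|_L\mathbf 1_{[L<w<8L]}$. Take $\xi=\chi\zeta$, where $\zeta$ is supported in $K$ and smooth on $[w>0]$. For $0\le s\le1$ we obtain

$$|T_s(\zeta)-T_0(\zeta)|\le c\sqrt s\,\big(\|\zeta\|_\infty+\|\operatorname{div}\zeta\|_\infty\big).\tag{3.2}$$

The choice $\xi=\eta_0\psi^2\sigma_j$ shows that $q(s)=\int_{\Gamma_s}\eta_0\psi^2F'(w)\,d\mathcal H^{n-1}$ satisfies $|q'|\le c\sqrt{qI}+c$. By (3.1) and Young's inequality,

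$$q(s)\le c\,(q(0)+s).$$

Finally, Stokes' theorem on $\Gamma_s$ gives

$$|\operatorname{curl}T_s|(K)\le c\int_{K\cap\Gamma_s}|\nabla^T\chi|\,d\mathcal H^{n-1}\le c\sqrt{q(s)I(s)}.$$

*Step 2: choice of $L$ and $s$.* Take integers $N_j\to\infty$ with $8^{2N_j}\le M_j$. The sets $[L<w<8L]$ with $L=8^{N_j},\dots,8^{2N_j-1}$ are disjoint. By (2.4), one of these levels, $L_j$, gives $q(0)\le c/N_j$.

By (3.1) there is $s_j\in[N_j^{-1},N_j^{-1/2}]$ with $s_jI(s_j)\le c/\log N_j$. Since $q(s_j)\le cs_j$, it follows that $|\operatorname{curl}T_{s_j}|(K)\to0$. A diagonal choice achieves this for all compact $K$ simultaneously.

Along a subsequence, we thus have $T_{s_j}\rightharpoonup\nabla\theta$ for some $\theta\in BV_{loc}(U)$, and $\lambda_{s_j}\rightharpoonup\lambda\ge|\nabla\theta|$.

*Step 3: calibration.* For a constant vector $v$,
$$(v\cdot\nabla)\xi_i=\sum_l\partial_l(v_l\xi_i-v_i\xi_l)+v_i\operatorname{div}\xi.$$
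If $\xi$ and its translates by vectors of length at most $|v|$ are supported in $K$, this implies for a vector measure $T$ that

$$|T(\xi(\cdot+v))-T(\xi)|\le c|v|\big(|\operatorname{curl}T|(K)\,\|\xi\|_\infty+|T|(K)\,\|\operatorname{div}\xi\|_\infty\big).$$

By approximation this applies to the continuous field $\xi=\eta\sigma_j$, whose divergence is $\sigma_j\cdot\nabla\eta$. Mollifying $\xi$ at scale $\delta$ therefore changes $T_{s_j}(\xi)$ by $O(\delta)$, uniformly in $j$. Also $\sigma_j\cdot\nu_j\to1$ uniformly on $[w_j\ge L_j]$. Letting first $j\to\infty$ and then $\delta\to0$, we find

$$\int\eta\,d\lambda=\lim_{j\to\infty}T_{s_j}(\eta\sigma_j)=-\int\theta\,\sigma\cdot\nabla\eta\,dx\le\int\eta\,d|\nabla\theta|.$$

Hence $\lambda=|\nabla\theta|$, and $\theta$ is calibrated. Since $\chi=1$ on $[w_j\ge M_j]$, the lemma follows from (3.2) with $\zeta=\eta(\sigma_j-e)$. ■

**COROLLARY 3.5** *Let $\sigma_j\rightharpoonup\sigma$ in $U$.*

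*i) If $x_j\to x\in U$ and $w_j(x_j)\to\infty$, then $x\in\partial E$ for a set $E$ calibrated by $\sigma$ in $U$.*

*ii) Suppose that $U=\mathbb R^n$ and that $\sigma$ calibrates a half-space with inner normal $e$. Then for all $R>0$, $L_j\to\infty$ and $t_j\in\mathbb R$,*
$$\int_{B_R\cap[w_j>L_j,\ |u_j-t_j|<R\tau(L_j)]}|\nu_j-e|^2\,dm_{L_j}\to0.$$

**Proof.** For small $r$, apply Lemma 2.6, i) with $L_j=w_j(x_j)/3$. Some level set of $u_j$ then meets $B_r(x_j)\cap[w_j>L_j]$ in measure at least $c_1r^{n-1}/2$. By Lemma 3.4 with $e=0$ and the coarea formula, a calibrated boundary meets $B_{2r}(x)$. Let $r\to0$ and use Lemma 2.5, ii).

In ii), the right-hand side in Lemma 3.4 vanishes by Lemma 2.5, iii). This holds for every subsequence and every choice of levels. So the integrals over the level sets tend to zero uniformly, and we integrate them with respect to $s$. ■

**LEMMA 3.6** *Let $\sigma_j\rightharpoonup\sigma$ in $\mathbb R^n$, where $\sigma$ calibrates a half-space with inner normal $e$. Suppose that $w_j(0)\ge M_j\to\infty$ and that*

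$$\nu_j\cdot\nu_j(0)\ge\tfrac12\quad\text{on }\overline B_1\cap[w_j\ge M_j].\tag{3.3}$$

*Then $\nu_j(0)\to e$.*

**Proof.** We mostly omit $j$, and we write $\xi^\perp=\xi-(\xi\cdot e)e$. On $\overline B_1$ define

$$W=\nabla u\cdot\nu(0)+2M,\qquad Y=\nabla u/W,\qquad Z=M/W.$$

By (3.3), $\frac12(w+M)\le W\le2(w+M)$. Thus $|Y|\le2$ and $0<Z\le2$. On $[w>0]$, the functions $Y_i$ and $Z$ are quotients of solutions of the linearized equation. They are therefore annihilated by

$$\mathcal Lg=W^{-2}\operatorname{div}(W^2A\nabla g)=A:D^2g+b\cdot\nabla g .$$

We compute $b$. Put $\alpha(t)=F'(t)/t$. The vector $\operatorname{div}A$ is the gradient, at $P=\nabla u$, of
$$P\mapsto D^2f(P):D^2u=\alpha\operatorname{tr}D^2u+(F''-\alpha)\,D^2u(P,P)/|P|^2 .$$
The equation for $u$ reads $\alpha(\operatorname{tr}D^2u-\partial_\nu w)+F''\partial_\nu w=0$. Hence
$$\operatorname{div}A=2(F''-\alpha)\nabla^T\log w+(F'''-F''\alpha'/\alpha)(\partial_\nu w)\nu.$$
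Since $b=\operatorname{div}A+2A\nabla\log W$ and $W=w/|Y|$, we obtain

$$b=-2A\nabla\log|Y|+2F''\nabla^T\log w+F''\Big(\frac{wa'}a-\frac{wF''}{F'}\Big)(\partial_\nu\log w)\,\nu.\tag{3.4}$$

We claim that

$$\sup\big\{|\nu^\perp(p)|:\ p\in B_{1/2},\ w(p)\ge M/4\big\}\to0.\tag{3.5}$$

At such points $|Y|\ge1/10$. If (3.5) fails, then along a subsequence there are $p_j\in B_{1/2}$ and a fixed $\varepsilon\in(0,1/5]$ with $|Y^\perp(p_j)|\ge10\varepsilon$. Put $h(x)=(x-p_j)\cdot e$ and

$$Q_j(r)=\overline B_r(p_j)\cap\big[w\ge\varepsilon M,\ |u-u(p_j)|\le\tau(M)\big].$$

*Step 1: flatness.* Let $L=\varepsilon M/5$, so that $\tau(M)\le c\tau(L)$. Restrict $m_L$ to
$$B_2(p_j)\cap[w>L,\ |u-u(p_j)|<\tau(M)+\tau(L)],$$
and let $\pi_j$ be its image under $h$. By (2.4), a subsequence of $\pi_j$ converges to a finite measure $\pi$.

Suppose that $q_j\in Q_j(1)$ and $h(q_j)\to\beta$ along a further subsequence. By Corollary 3.5, ii), we may apply Lemma 2.6, ii) at $q_j$ with radius $1$. It gives $\pi(\{\beta\})\ge c_1$. Only finitely many $\beta$ have this property. Choose $r\in(0,1/2)$ smaller than the modulus of each nonzero one. Then

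$$\sup_{Q_j(r)}|h|\to0.\tag{3.6}$$

*Step 2: maximum principle.* For a constant $K$ to be chosen, let

$$g=Kh^2-\frac{3|x-p_j|^2}{r^2}-\frac{3(u-u(p_j))^2}{a(M)},\qquad\Phi=|Y^\perp|+\varepsilon|Y|^2-\varepsilon Z^\gamma+g.$$

By (3.6), for large $j$ we have $Kh^2\le\varepsilon$ and $K|h|\le1$ on $Q_j(r)$. Consider a maximum point of $\Phi$ on this compact set. Since $\Phi(p_j)\ge8\varepsilon$, at that point

$$|Y^\perp|\ge3\varepsilon,\qquad g>-2,\qquad w=|Y|W>\varepsilon M.$$

So the point is interior, $\Phi$ is smooth near it, and $\mathcal L\Phi\le0$ there.

The following estimates are made at this point. Constants may depend on $\varepsilon$ and $r$, but not on $K$ or $j$. We have $|\nabla^Tg|\le c$, $|\partial_\nu g|\le cw/\tau(M)$ and $a(w)\le c\,a(M)$. Hence $|\nabla g|_A^2\le c/w$. Moreover $M/w\le cZ$, so Assumption 2.1, iii) and (2.1) give

$$\Big(\frac{wa'}a-\frac{wF''}{F'}\Big)^2\frac{a(w)}{a(M)}\le cZ^\gamma,\qquad\frac{(F'')^2}{\alpha}\le\frac{cZ^\gamma}w .$$

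Insert these bounds into (3.4), and use $\log w=\log W+\log|Y|$ and $|Y|\ge3\varepsilon$. This yields

$$|b\cdot\nabla g|\le c\,w^{-1/2}\big(|\nabla Y|_A+Z^{\gamma/2}|\nabla\log W|_A\big).$$

Since $A:D^2u=0$ and $|e^T|=|\nu^\perp|\ge\varepsilon$, we also have
$$A:D^2g\ge\big(2KF'(1)\varepsilon^2-c\big)/w.$$
Finally, $\mathcal L|Y^\perp|\ge0$ by convexity. Young's inequality now gives

$$0\ge\mathcal L\Phi\ge2\varepsilon|\nabla Y|_A^2+\varepsilon\gamma(1-\gamma)Z^\gamma|\nabla\log W|_A^2+\mathcal Lg\ge\frac{2KF'(1)\varepsilon^2-c}{w}.$$

For large $K$ this is a contradiction, and (3.5) is proved.

*Step 3: orientation.* Let $V_j$ be the set from Lemma 2.6, i) with centre $0$, radius $1/2$ and level $M_j/4$. It is connected. By (3.5), $\nu_j$ is uniformly close on $V_j$ either to $e$ or to $-e$. The lower bound for the measure of $V_j$ and Corollary 3.5, ii) exclude $-e$. ■

Let $\mathcal F$ be the set of divergence-free fields on $\mathbb R^n$, of length at most $1$, which calibrate a half-space whose boundary contains $0$. It is weakly-$*$ compact.

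**LEMMA 3.7** *In the situation of Proposition 3.3, let $x_j\to x_0$, $w_j(x_j)\to\infty$ and $r_j\to0$. Then every weak-$*$ cluster point of $\sigma_j(x_j+r_j\,\cdot)$ lies in $\mathcal F$.*

**Proof.** Extend all fields by zero, and let $d$ metrize the weak-$*$ topology on the unit ball of $L^\infty(\mathbb R^n;\mathbb R^n)$. There is $\varepsilon_0>0$ such that no divergence-free field in this ball within distance $\varepsilon_0$ of $\mathcal F$ calibrates a singular cone with vertex $0$. Otherwise Lemma 2.5, ii) would give a field in $\mathcal F$ which calibrates a singular cone, contrary to Lemma 2.5, iii).

By Corollary 3.5, i), $x_0$ lies on a calibrated boundary, and by hypothesis it is a regular point. Hence $d(\sigma(x_0+r\,\cdot),\mathcal F)\to0$ as $r\to0$.

Suppose that $d(\sigma_j(x_j+r_j\,\cdot),\mathcal F)\ge\varepsilon$ along a subsequence, where $0<\varepsilon\le\varepsilon_0$. Fix $\rho$ such that $d(\sigma(x_0+r\,\cdot),\mathcal F)<\varepsilon$ for $r\le\rho$. Let $s_j$ be the largest $r\le\rho$ with $d(\sigma_j(x_j+r\,\cdot),\mathcal F)\ge\varepsilon$. Then $s_j\to0$, and a cluster point $\tilde\sigma$ of $\sigma_j(x_j+s_j\,\cdot)$ satisfies

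$$d(\tilde\sigma,\mathcal F)\ge\varepsilon,\qquad d(\tilde\sigma(R\,\cdot),\mathcal F)\le\varepsilon\quad\text{for all }R>1.$$

By Corollary 3.5, i), $\tilde\sigma$ calibrates a set $E\subset\mathbb R^n$ with $0\in\partial E$. By the choice of $\varepsilon_0$, a tangent cone of $E$ at infinity is a half-space. The monotonicity formula shows that $E$ is a half-space. Thus $\tilde\sigma\in\mathcal F$, a contradiction. ■

**LEMMA 3.8** *In the situation of Proposition 3.3, let $x_j,y_j\to x_0$ and $M_j:=\min\{w_j(x_j),w_j(y_j)\}\to\infty$. Then $\nu_j(x_j)-\nu_j(y_j)\to0$.*

**Proof.** Suppose that $|\nu_j(x_j)-\nu_j(y_j)|\ge\varepsilon$ along a subsequence, with $0<\varepsilon<1$. Call a pair $(x,y)$ bad if $w_j\ge M_j$ at both points and $|\nu_j(x)-\nu_j(y)|\ge\varepsilon$.

If a point of our pair belongs to a bad pair of at most half the length, we pass to that pair, and we repeat this. All points stay within $2|x_j-y_j|$ of the original $x_j$. The process stops because $\nu_j$ is uniformly continuous on compact subsets of $[w_j\ge M_j]$. Denote the final pair again by $(x_j,y_j)$.

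Rescale around $x_j$ by $r_j=|x_j-y_j|/2$. By Lemma 3.7, a subsequence of the rescaled fields converges to a field which calibrates a half-space, with inner normal $e$, say. The stopping rule gives (3.3) on the unit balls around both rescaled points. By Lemma 3.6, both $\nu_j(x_j)$ and $\nu_j(y_j)$ tend to $e$ along a subsequence, a contradiction. ■

**Proof of Proposition 3.3.** Suppose that $|\sigma_j(x_j)-\sigma_j(y_j)|\ge\varepsilon$ along a subsequence. We may assume that, for each large integer $i$, the sets $\sigma_j(\overline B_{1/i}(x_0))$ converge in the Hausdorff metric. Let $\Sigma$ be the intersection of their limits. It has at least two points. By Lemma 3.8, at most one of them is a unit vector. Put
$$G=\{P\in\mathbb R^n:\nabla f(P)\in\Sigma\}\neq\emptyset.$$

Choose $\rho_j\to0$ so slowly that $\sigma_j(\overline B_{\rho_j}(x_0))\to\Sigma$. Rescale around $x_0$ by $\sqrt{\rho_j}$, and keep the notation $u_j,\sigma_j$. Then

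$$\sigma_j(\overline B_R)\to\Sigma\quad\text{for every }R>0,\tag{3.7}$$

and we may assume that $\sigma_j\rightharpoonup\tilde\sigma$ in $\mathbb R^n$.

Let $\xi$ be a unit vector. If $\Sigma$ contains a unit vector $e$, we require $\xi\cdot e>0$. By (3.7), for large $j$,

$$\partial_\xi u_j\ge c_\xi w_j-C_\xi\quad\text{in }B_4,\qquad c_\xi>0.\tag{3.8}$$

Hence $\beta=\min_{P\in G}\xi\cdot P$ exists, and the infima of $\partial_\xi u_j$ over $B_1$ and over $B_4$ both tend to $\beta$. We claim:

$$\text{if }\beta<0,\text{ then }\partial_\xi u_j\to\beta\text{ in measure on }B_1.\tag{3.9}$$

Indeed, on $[\partial_\xi u_j<\beta/2]$ the gradients are bounded and stay away from $0$. Replace $A$ by the identity outside this set. Then $\min\{\partial_\xi u_j,\beta/2\}-\inf_{B_4}\partial_\xi u_j$ is a nonnegative supersolution of a uniformly elliptic equation, and its infimum over $B_1$ tends to zero. The weak Harnack inequality ([GT], Theorem 8.18) gives (3.9).

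*Case 1: $\Sigma$ contains no unit vector.* The gradients are uniformly bounded in $B_4$. Take $0\ne P_0\in G$ and any unit vector $\xi$ with $\xi\cdot P_0<0$. By (3.9) and Lemma 2.7,
$$\limsup_j\ \sup_{B_{1/2}}\partial_\xi u_j\le\beta.$$
So $\xi\cdot P$ is constant on $G$. These $\xi$ span $\mathbb R^n$, and therefore $\Sigma$ is a single point, a contradiction.

*Case 2: $\Sigma$ contains a unit vector $e$.* The gradients blow up along points tending to $0$, so $\tilde\sigma\in\mathcal F$ by Lemma 3.7. By (2.3), $\|\tilde\sigma\|_{L^\infty(B_1)}=1$.

If $\beta<0$ for some $\xi$ with $\xi\cdot e>0$, then (3.8) and (3.9) give $|B_1\cap[w_j>C]|\to0$ for some $C$. This forces $|\tilde\sigma|\le F'(C)<1$ in $B_1$, which is impossible. Hence $\xi\cdot P\ge0$ for all $P\in G$ and all such $\xi$. It follows that $\Sigma\subset[0,1]e$.

Thus $\tilde\sigma=\kappa e$ with $0\le\kappa\le1$. Since $\operatorname{div}\tilde\sigma=0$, the function $\kappa$ is constant along lines parallel to $e$. Such a field calibrates a half-space with normal $e'$ only if $\kappa\,e\cdot e'=1$ almost everywhere. So $\tilde\sigma\equiv e$.

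As $|\sigma_j|\le1$, we get $\sigma_j\to e$ and $\partial_eu_j\to\infty$ in measure on $B_1$. By (3.8), Lemma 2.7 applies with $\xi=-e$, $s=-L-1$ and $s'=-L$, for any $L>0$. It gives $\partial_eu_j\ge L$ in $B_{1/2}$ for large $j$. By (3.7), $G$ is empty, again a contradiction. ■

We now give the **Proof of Theorem 3.1.** Fix a ball $B\Subset\Omega$ and take $u_j$ from Lemma 2.3.

Let $x\in S_0\cap B$. By (2.3), $\sigma$ has $L^\infty$-norm $1$ on every neighbourhood of $x$. So $w_j(x_j)\to\infty$ for some $x_j\to x$, along a subsequence. By Corollary 3.5, i) and Lemma 2.5, iv), $x$ is a singular point of a boundary calibrated in all of $B$. The assertions on $S_0$ now follow from Lemma 2.5, v).

By Proposition 3.3, the fields $\sigma_j$ are equicontinuous at each point of $B-S_0$. They therefore converge to $\sigma$ locally uniformly there, which proves i).

If $n\le7$, the hypothesis on $x_0$ in Proposition 3.3 always holds. By weak-$*$ compactness, the fields $\nabla f(\nabla u)$ of all regular solutions in $B_1$ are then equicontinuous at $0$. Scaling and approximation give ii).

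For iii), let $K$ be a compact subset of the open set in question. On $K$, the field $P=(\nabla f)^{-1}(\sigma)$ is continuous. Strict convexity gives $\Delta(Q,\sigma(x))\ge c(\varepsilon,K)|Q-P(x)|$ whenever $|Q-P(x)|\ge\varepsilon$. By (2.2), the gradients of every minimizing sequence converge to $P$ in $L^1(K)$. This proves the first assertion.

If $x\in B-S_0$ and $|\sigma(x)|=1$, then $w_j(x)\to\infty$. So $x$ is a regular point of a calibrated boundary. Since $\sigma$ is continuous near $x$, Definition 2.4 identifies $\sigma$ with the inner normal. ■

## 4 Application to Bernstein's Problem and Optimality

A function $u\in BV_{loc}(\mathbb R^n)$ is an *entire local minimizer* if, in every ball $B$, it minimizes

$$\hat J(u;B)=\int_Bf(\nabla^au)\,dx+|\nabla^su|(B)$$

with respect to compactly supported perturbations. Entire regular solutions have this property.

**THEOREM 4.1** *Let Assumption 2.1 hold. If $n\le7$, every entire local minimizer is affine. If $n\ge8$, there is a locally bounded entire local minimizer which is not affine.*

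**THEOREM 4.2** *Suppose in addition that $F''(t)\le ct^{-\mu}$ for $t\ge1$ and some $\mu>3$, as is the case for (1.2). Let $n\ge8$ and $\Omega=B_1$. Then there is $u_0\in W^1_1(\Omega)\cap C^0(\overline\Omega)$ such that no representative of the dual solution is continuous at any point of $\Omega\cap(\{0\}\times\mathbb R^{n-8})$.*

Both examples use the Simons cone. For $x=(x',x'',x''')\in\mathbb R^4\times\mathbb R^4\times\mathbb R^{n-8}$ put

$$p=|x'|,\qquad q=|x''|,\qquad r=\sqrt{p^2+q^2},\qquad C^+=[p>q],\qquad\vartheta=\tfrac\pi4-\arctan\tfrac qp .$$

Call a function *symmetric* if it is invariant under $O(4)\times O(4)$ and odd under the exchange of $x'$ and $x''$. By uniqueness, a regular solution with symmetric $C^2$ data on a ball around $0$ is symmetric. In particular it vanishes on $\partial C^+$.

For a function $\varphi$ write $N=|\nabla\varphi|$, $\nu=\nabla\varphi/N$ and $H=\operatorname{div}\nu$. If $h'>0$, $v=h(\varphi)$ and $w=h'N$, then

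$$\operatorname{div}\nabla f(\nabla v)=F'(w)H+wF''(w)\Big(\frac{h''}{h'}N+\partial_\nu\log N\Big).\tag{4.1}$$

For $\varphi_\ell=p^{\ell+1}-q^{\ell+1}$ one finds

$$H=\frac{3(p^{\ell-1}-q^{\ell-1})(p^{2\ell}+q^{2\ell})-\ell(pq)^{\ell-1}(p^{\ell+1}-q^{\ell+1})}{(p^{2\ell}+q^{2\ell})^{3/2}}.$$

At $p=e^s$, $q=e^{-s}$ the numerator equals $6\sinh((3\ell-1)s)-(6+2\ell)\sinh((\ell+1)s)$. Since $\sinh(t)/t$ increases, it is nonnegative for $\ell=2$ and at least $\frac1{13}\sinh(13s/2)$ for $\ell=5/2$. Thus, in $C^+$,

$$H\ge0\quad(\ell=2),\qquad H\ge c\,\vartheta/r\quad(\ell=5/2).\tag{4.2}$$

**Proof of Theorem 4.1.** Let $n\le7$, and let $B$ be a ball with $|\nabla u|(\partial B)=0$. Choose $u_0\in W^1_1(B)$ with the trace of $u$. Then $u$ minimizes $\hat J(v;B)+\int_{\partial B}|v-u_0|\,d\mathcal H^{n-1}$. Minimizers of this functional belong to $\mathcal M$ ([Bi2], Appendix A).

By (1.1) in the form given in [BS], the dual solution on each such ball is $\sigma=\nabla f(\nabla^au)$. Letting $R\to\infty$ in Theorem 3.1, ii), we see that $\sigma$ is constant. Its length is less than $1$, so $u$ is affine by Theorem 3.1, iii).

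Now let $n\ge8$. For $\varphi_2$ we have $\partial_\nu N\ge0$ in $C^+$. By (4.1) and (4.2), $\varphi_2$ is a subsolution there. To construct a supersolution, let $0<\delta\le1/6$ and put

$$y=(4\vartheta/\pi)^\delta,\qquad\psi=(3-y)\vartheta,\qquad\varphi=r^3g(\vartheta),\qquad g'/g=3\cot\psi,\quad g(\pi/4)=1.$$

Since $g'(\pi/4)=0$, we have $\varphi\in C^2(C^+)$. Since $3\cot\psi=1/\vartheta+O(\vartheta^{\delta-1})$, the function $\varphi$ is comparable to $\vartheta r^3$, and $N=3r^2g/\sin\psi$ is comparable to $r^2$. From $\nu=\sin\psi\,e_r+\cos\psi\,e_\vartheta$ we compute

$$rH=\frac{6\sin((1-y)\vartheta)}{\cos2\vartheta}-\big(2-(1+\delta)y\big)\sin\psi,$$

$$r\,\partial_\nu\log N=2\sin\psi+(1+\delta)y\cos\psi\cot\psi\le c\,\vartheta^{\delta-1}.$$

As $\vartheta\to0$, uniformly in $\delta$,
$$rH=-\vartheta y\big(1-3\delta+(1+\delta)y\big)+O(\vartheta^3).$$
Because $y\ge\vartheta$, this is at most $-\vartheta y/4$ for $\vartheta\le\vartheta_0$, with $\vartheta_0$ independent of $\delta$. For $\vartheta\ge\vartheta_0$, the first term of $rH$ is $O(\delta)$, and the subtracted term is at least $\frac56\sin2\vartheta_0$. We can therefore fix $\delta$ so that $rH\le-c\,\vartheta^{1+\delta}$ in $C^+$.

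Let $v=\Lambda(\varphi+\varphi^{1-\delta}+\varphi^{1/3})$ with $\Lambda$ large. Then $w\ge c\Lambda(r^2+\vartheta^{-2/3})\ge1$. By (4.1), with constants independent of $\Lambda$,

$$r\operatorname{div}\nabla f(\nabla v)\le-c_2\vartheta^{1+\delta}+\frac{wF''(w)}\vartheta\Big(c_3\vartheta^\delta-c_4\min\{1,\varphi^{-\delta}\}\Big).$$

Since $wF''(w)\le c/w^2$, the right-hand side is negative where $w\vartheta\ge K$, for a large constant $K$. Where $w\vartheta<K$, both $\vartheta^{1/3}$ and $\vartheta r^2$ are at most $cK/\Lambda$. For large $\Lambda$ this gives $\varphi\le\vartheta^{-1/2}$, and the bracket is at most $c_3\vartheta^\delta-c_4\vartheta^{\delta/2}<0$. Hence $v$ is a supersolution, and $v\ge\varphi_2$ for large $\Lambda$.

Let $u_j$ be the regular solution in $B_j$ with boundary values $\varphi_2$. By comparison, $\varphi_2\le u_j\le v$ in $C^+\cap B_j$. By symmetry, the sequence is locally bounded. Testing with $\eta u_j$ bounds it in $BV_{loc}$. So a subsequence converges in $L^1_{loc}$ to a function $u$ with $u\ge p^3-q^3$ in $C^+$, and $u$ is not affine.

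To check minimality, let $\tilde u-u$ have compact support, and let $\eta$ be a cutoff equal to $1$ near this support. Compare $u_j$ with $\eta\tilde u_j+(1-\eta)u_j$, where $\tilde u_j$ are mollifications of $\tilde u$. Since $f$ is convex and $1$-Lipschitz,

$$\int\eta f(\nabla u_j)\,dx\le\int\eta f(\nabla\tilde u_j)\,dx+\int|\nabla\eta|\,|u_j-\tilde u_j|\,dx.$$

The last integral tends to zero. Lower semicontinuity on the left and Jensen's inequality on the right show that $u$ is a local minimizer. ■

**Proof of Theorem 4.2.** Let $\varphi=\varphi_{5/2}$, let $\beta=\min\{2/7,(\mu-3)/(\mu-1)\}$, and put

$$u_0=\Lambda|\varphi|^\beta\operatorname{sgn}\varphi .$$

This function is symmetric, continuous and of class $W^1_{1,loc}$. In $C^+\cap B_1$,

$$w=|\nabla u_0|\ge c\Lambda\,\vartheta^{\beta-1}r^{7\beta/2-1}\ge c\Lambda\,\vartheta^{\beta-1}.$$

For large $\Lambda$ it follows that $wF''(w)\le c\Lambda^{1-\mu}\vartheta^2$. The bracket in (4.1) is bounded in modulus by $c/(\vartheta r)$. By (4.2), $u_0$ is a subsolution in $C^+\cap B_1$ once $\Lambda$ is large.

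Let $g_j$ be symmetric mollifications of $u_0$, and let $u_j$ be the regular solutions in $B_1$ with these boundary values. Then $u_j+u_0-g_j$ is a minimizing sequence for $(\mathcal P)$, so $\sigma_j\to\sigma$ in $L^1$ by (2.2). Comparison gives

$$u_j\ge u_0-\|g_j-u_0\|_{L^\infty(B_1)}\quad\text{in }C^+\cap B_1.\tag{4.3}$$

Suppose that $\sigma$ is continuous at a point $x_0$ with $r=0$. The symmetries force $\sigma(x_0)=0$. By (2.3), no calibrated boundary passes through $x_0$. Corollary 3.5, i) then shows that the $u_j$ are uniformly Lipschitz near $x_0$.

The $u_j$ vanish on $\partial C^+$, so (4.3) yields $u_0\le C\operatorname{dist}(\cdot,\partial C^+)$ in $C^+$ near $x_0$. This is false because $\beta<1$. ■

**REMARK 4.3** We do not know whether the entire minimizers constructed for $n\ge8$ are of class $C^1$ for the integrands (1.2). The proof of Theorem 3.1 uses level sets and the upper bound for $t^3F''(t)$. It does not cover vector-valued problems, or densities whose second derivative decays more slowly than $t^{-3}$.
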